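\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Packet Deadlines in Power-Efficient Status Update Systems: Exact Age Laws and a Sharp Factor of Three for the Average Age}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensor nodes in edge computing process each measurement before sending it, and they sleep between jobs to save power. Rafiee, Zou, Ozel and Subramaniam modeled such a node as a sleeping computation server followed by a non-preemptive transmitter, whose single buffer drops a packet after a deadline $\tau$. They studied the average Age of Information (AoI) and average peak AoI for exponential transmission times and $\tau$ at most the OFF time $T_o$. We treat every $\tau\in[0,\infty]$ and all i.i.d.\ computation and transmission times with finite second moments, and we obtain the stationary laws of AoI and peak AoI. We then prove that the average AoI under any deadline is at most three times that under any other. The constant is sharp: the restriction $\tau\le T_o$ can cost a factor arbitrarily close to three when the computation server is busy almost all the time. Using no deadline costs at most a factor of two, which is also sharp, plus the mean transmission time multiplied by the busy fraction of the computation server. For exponential transmission times we give closed forms for both averages and prove that they are strictly convex on $0\le\tau\le T_o$. These forms correct the earlier expressions when the computation time is not constant.
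\end{abstract}

\section{Introduction}

A power-limited sensor that computes before it transmits must decide how long a finished packet may wait for the channel. This paper measures the consequences of that decision by the Age of Information (AoI), whose queueing analysis goes back to \cite{kaul}. Blocking and packet replacement are analyzed in \cite{costa}, and deadlines in \cite{kam} for the M/M/1/2 queue and in \cite{inoued} for an infinite buffer. For the non-preemptive queue with replacement and no deadline, \cite{inoue} finds the AoI distribution when inter-arrival or service times are exponential (see also \cite{akar,kesidis}), and \cite{champati} gives bounds when both are general. Reference \cite{soysal} treats the bufferless G/G/1/1 queue, and the recent work \cite{cao} finds the AoI distribution of slotted first come first serve G/G/1/C queues. For new-better-than-used service times, \cite{bedewy} shows that serving the freshest packet without preemption is within an additive constant of optimal. For highly variable service times, leaving the server idle can help considerably \cite{sun,waiting}.

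The work closest to ours is that of Rafiee, Zou, Ozel and Subramaniam \cite{rafiee}, who added an OFF state and a deadline $\tau$ to the tandem computation-transmission queue of \cite{zou}. They derive the average AoI and average peak AoI for exponential transmission times and $\tau$ no larger than the OFF time $T_o$, and they assess the benefit of the deadline numerically. We go beyond \cite{rafiee} in two respects: (a) we remove both restrictions and obtain distributions as well as averages; (b) we determine how much the choice of deadline can matter, with no assumption on the shape of the computation and transmission time distributions. We are not aware of an earlier sharp bound of the second kind, even for blocking ($\tau=0$) against replacement ($\tau=\infty$).

In our analysis, computation times $P$ and transmission times $S$ are i.i.d.\ with finite second moments. Theorem~\ref{thm:law} gives the transforms of AoI and peak AoI through a geometrically convergent series, which is replaced by finite matrices for phase-type $S$. For exponential $S$, Theorem~\ref{thm:exp} gives closed forms and leads to a correction of \cite{rafiee}, and Theorem~\ref{thm:convex} identifies the best deadline in $[0,T_o]$. Our main result, Theorem~\ref{thm:main}, states that the average AoI satisfies
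\[
\E[\Delta_\tau]\le 3\,\E[\Delta_{\tau'}],\qquad
\E[\Delta_\infty]\le 2\,\E[\Delta_{\tau'}]+\theta\,\E[S]
\qquad\text{for all }\tau,\tau'\in[0,\infty],
\]
where $\theta<1$ is the fraction of time spent computing. By Theorem~\ref{thm:tight}, neither $3$ nor $2$ can be lowered. The first is approached as $\theta\to1$ and the second under any power budget. These bounds compare deadlines with each other, not with arbitrary scheduling policies.

\section{System Model}

We use the model of \cite{rafiee}. Jobs arrive as a Poisson process of rate $\lambda$ at a computation server with no buffer. Each completed job becomes a packet and moves to the transmission queue. Its age is counted from the start of its computation. We write $M_U(z)=\E[e^{-zU}]$ for a random variable $U\ge0$, and $\E[U;A]=\E[U\one_A]$.

\subsection{Power Efficient Computing}

After each job the server is OFF for a time $T_o\ge0$. It is then ON-Idle for an exponential time $I_i$ of rate $\lambda$, and then ON-Busy for a time $P_i\ge 0$. The $P_i$ are i.i.d.\ with $\E[P^2]<\infty$. Let $t_i$ be the time stamp of packet $i$, and let $a_i=t_i+P_i$ be its arrival time at the transmission queue. We put
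\[
V_i=T_o+I_i,\qquad Y_i=a_i-a_{i-1}=V_i+P_i,\qquad X_i=t_i-t_{i-1}=P_{i-1}+V_i .
\]
The variables $X_i$ and $Y_i$ have the same law, and this law has a density. We write $Y=V+P$ for generic copies and define
\[
b=\frac{\E[Y^2]}{2\E[Y]},\qquad \theta=\frac{\E[P]}{\E[Y]} .
\]
The three states consume $0$, $1$ and $p_c>1$ units of power. A budget $C_{avg}>0$ therefore requires
\begin{equation}\label{power}
\frac{1/\lambda+p_c\E[P]}{\E[Y]}\le C_{avg}.
\end{equation}
This constraint does not involve the deadline, and it implies $\theta\le C_{avg}/p_c$.

\subsection{Packet Deadlines}

A packet that finds the transmitter idle is sent at once. Otherwise it takes the single buffer place, replacing any packet there, and it is dropped if its wait exceeds $\tau$. Transmissions are never interrupted. We allow every $\tau\in[0,\infty]$. The value $\tau=0$ is the strict threshold of \cite{rafiee}, and $\tau=\infty$ means no deadline.

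\subsection{Transmission Times}

Packet $i$ needs a time $S_i>0$ if it is transmitted. The $S_i$ are i.i.d.\ with $\E[S^2]<\infty$, and the sequences $(I_i)$, $(P_i)$, $(S_i)$ are independent. Since the two laws are arbitrary, any relation $\E[S]=g(\E[P])$ between the means, as in \cite{rafiee}, is allowed.

\subsection{Equivalent Queue Model}

Following \cite{waiting,zou,rafiee}, we regard a dropped packet as delivered together with the next transmitted one. This does not change the age $\Delta(t)$, which is $t$ minus the latest time stamp at the receiver. The packets thus form batches of consecutive indices, and the last packet of each batch is the one actually sent.

Let $R_i$ be the residual transmission time found by packet $i$, with $R_i=0$ if the transmitter is idle. Let $\chi_i$ be the indicator that packet $i$ is transmitted. Then
\begin{equation}\label{rec}
\chi_i=\one\{R_i\le\tau,\ R_i<Y_{i+1}\},\qquad R_{i+1}=(R_i+\chi_iS_i-Y_{i+1})^+ .
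\end{equation}
This is a variant of the recursion for queues with impatient customers \cite{baccelli}.

Let $W_i$ be the time from $a_i$ until the batch of packet $i$ starts transmission. Put $A_n=Y_1+\dots+Y_n$ and $A_0=0$. If $A_n\le R_0<A_{n+1}$, then packet $n$ is the last arrival before the transmitter becomes free, so
\begin{equation}\label{wait}
W_0=\begin{cases}R_0,& R_0-A_n\le\tau,\\ A_{n+1},& R_0-A_n>\tau.\end{cases}
\end{equation}
The system time of packet $i$ is $T_i=P_i+W_i+\widehat S_i$, where $\widehat S_i$ is the transmission time of its batch. By the law of the AoI $\Delta_\tau$ we mean the long-run time-average law of $\Delta(t)$. By the law of $PAoI_\tau$ we mean the long-run empirical law of its peaks.

\section{AoI and Peak AoI}

We begin with the stationary law of the Markov chain $(R_i)$. Let $\bar F(r)=\Pr[Y>r]$. For $r\ge0$ and Borel $D\subseteq(0,\infty)$, define
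\[
L(r,D)=\sum_{n\ge1}\Pr[Y_1>r,\ r+S-A_n\in D],\qquad L_\tau(r,D)=L(r,D\cap(0,\tau]).
\]
A cycle starts with a packet that finds $R=0$ and ends just before the next such packet.

Suppose a packet is transmitted after waiting $r$. Its transmission time and the later inter-arrival times are fresh, except that the first inter-arrival time is conditioned to exceed $r$. So $L(r,D)/\bar F(r)$ is the mean number of packets that arrive during this transmission and find a residual time in $D$. A packet that finds $r'$ is transmitted exactly when $r'\le\tau$ and the following inter-arrival time exceeds $r'$. By induction, the wait of the $(n+1)$-th transmitted packet of a cycle has the defective law $(\delta_0L_\tau^n)(dr)\bar F(r)$, where $\delta_0$ is the unit mass at $0$. The residual times found during that transmission have mean counting measure $\delta_0L_\tau^nL$.

Since $Y$ contains the exponential summand $I$, we have $\bar F(r+x)\ge e^{-\lambda x}\bar F(r)$. Whatever the value of $r$, a transmission therefore sees an arrival with probability at most $\gamma=1-M_S(\lambda)<1$. It sees at most $1+\lambda\E[S]$ arrivals on average, because $Y_j\ge I_j$. Hence $\delta_0L_\tau^nL$ has mass at most $(1+\lambda\E[S])\gamma^n$, and cycles have finite mean length. The stationary law is the normalized occupation measure of a cycle \cite[Ch.~VI--VII]{asmussen}:
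\begin{equation}\label{pi}
\pi=\frac{\tilde\pi}{\tilde\pi([0,\infty))},\qquad \tilde\pi=\delta_0+\sum_{n\ge0}\delta_0L_\tau^nL .
\end{equation}

From now on we use the stationary version of the system, indexed by $i\in\mathbb Z$. It is ergodic by regeneration and has the same long-run averages as the system started empty. Two consequences of (\ref{rec}) are used repeatedly.
\begin{itemize}
\item[(F1)] $S_i$ is independent of the family formed by $(R_j,\chi_j)_{j\le i}$ and all the pairs $(V_j,P_j)$.
\item[(F2)] $(V_j,P_j)_{j>i}$ is independent of $(R_j,\chi_{j-1},V_j,P_j)_{j\le i}$.
\end{itemize}
Applying (F1) to the first $j\ge0$ with $\chi_j=1$ shows that $\widehat S_0$ has the law of $S$ and is independent of $(X_0,P_0,W_0,\chi_{-1})$.

\subsection{Distributions of AoI and Peak AoI}

We look forward from each instant, a view also used in \cite{cao}. For $t\in(t_{i-1},t_i]$, the receiver first holds a stamp of at least $t$ at time $t_i+T_i$. So $\Delta(t+x)>x$ if and only if $t_i-t+T_i>x$. Integrating over $t$ and applying the ergodic theorem gives
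\[
\Pr[\Delta_\tau>x]=\frac1{\E[Y]}\,\E\int_0^{X_0}\one\{y+T_0>x\}\,dy ,
\]
which is the general formula of \cite{inoue} for the equivalent queue. Since $X_0+P_0=P_{-1}+Y_0$, and $P_0$ is independent of $X_0$, we get
\begin{align}
M_{\Delta_\tau}(z)&=\frac{M_S(z)}{z\E[Y]}\Big(\E[e^{-z(P_0+W_0)}]-\E[e^{-z(P_{-1}+Y_0+W_0)}]\Big),\label{lst}\\
\E[\Delta_\tau]&=\E[S]+\E[P]+b+\kappa_\tau,\qquad \kappa_\tau=\frac{\E[X_0W_0]}{\E[Y]} .\label{mean}
\end{align}

Packet $i$ is the first of its batch exactly when $\chi_{i-1}=1$, and the peak for that batch is $X_i+T_i$. This peak is also the sum of three terms: the age of the previous transmitted packet when its transmission started, the time between the two starts, and $\widehat S_i$. The mean time between starts is $\E[Y]/\E[\chi_0]$. Therefore
\begin{align}
M_{PAoI_\tau}(z)&=M_S(z)\,\frac{\E[\chi_{-1}e^{-z(P_{-1}+Y_0+W_0)}]}{\E[\chi_0]},\label{plst}\\
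\E[PAoI_\tau]&=\E[S]+\frac{\E[Y]+\E[\chi_0(P_0+R_0)]}{\E[\chi_0]} .\label{pmean}
\end{align}

To evaluate the transforms, let $H_y(r,\cdot)$ be the law of $R_1$ given $R_0=r$ and $Y_1=y$, as specified by (\ref{rec}). Let $H_y^+(r,\cdot)=\one\{r\le\tau,\,r<y\}H_y(r,\cdot)$. Kernels act on measures to their left and on functions to their right. One step of (\ref{rec}) gives
\[
\beta_z:=\pi\,\E[e^{-zP}H_Y],\qquad \beta_z(dr)=\E[e^{-zP_i};R_i\in dr].
\]
By (\ref{wait}) and (F2), the conditional transform of $W_0$ given the past and $R_0=r$ is
\[
w_z(r)=e^{-zr}+\sum_{n\ge0}\E\big[e^{-zA_{n+1}}-e^{-zr};\ A_n<r-\tau,\ A_{n+1}>r\big].
\]
The first expectation in (\ref{lst}) is thus $\beta_zw_z$. Conditioning on $(P_{-1},R_{-1})$ shows that the second is $\beta_z\E[e^{-zY}H_Y]w_z$. The factor $\chi_{-1}$ in (\ref{plst}) replaces $H_Y$ by $H_Y^+$.

Now let $S$ be phase-type with initial row vector $\alpha$ and subgenerator $Q$, and put $\mathbf q=-Q\one$. The same argument applies when the state found by a packet is recorded as Idle (Id) or as the current phase. The kernels are then finite matrices, whose blocks leading into the phases are
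\begin{equation}\label{ph1}
H_y^{Id,B}=H_y^{+,Id,B}=\alpha e^{Qy},\qquad
H_y^{+,B,B}=\int_0^{\min(\tau,y)}e^{Qr}\mathbf q\,\alpha\, e^{Q(y-r)}dr,\qquad
H_y^{B,B}=e^{Qy}+H_y^{+,B,B}.
\end{equation}
The (Id) column is fixed by the row sums. All row sums equal $1$, except that the phase rows of $H_y^+$ sum to $\one-e^{Q\min(\tau,y)}\one$. The vector $\pi$ is the stationary vector of $\E[H_Y]$, which is unique because (Id) is accessible from every state.

With $Z=\min(\tau,Y)$, the current transmission ends before $Z$, between $Z$ and $Y$, or after $Y$. Conditioning on these three cases gives $w_z^{Id}=1$ and
\begin{equation}\label{ph2}
w_z^B=\big(\mathbb I-\E[e^{-zY}e^{QY}]\big)^{-1}\,
\E\Big[\int_0^Ze^{-zr}e^{Qr}\mathbf q\,dr+e^{-zY}(e^{QZ}-e^{QY})\one\Big],
\end{equation}
where $\mathbb I$ is the identity. We have proved the following.

\begin{theorem}\label{thm:law}
In the model of Section II, for every $\tau\in[0,\infty]$ and $z>0$,
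\[
M_{\Delta_\tau}(z)=\frac{M_S(z)}{z\E[Y]}\,\beta_z\big(\mathbb I-\E[e^{-zY}H_Y]\big)w_z,\qquad
M_{PAoI_\tau}(z)=M_S(z)\,\frac{\beta_z\,\E[e^{-zY}H_Y^+]\,w_z}{\pi\,\E[H_Y^+]\,\one}.
\]
The law $\pi$ is given by (\ref{pi}), in which term $n$ has mass at most $(1+\lambda\E[S])(1-M_S(\lambda))^n$. If $S$ is phase-type with $N$ phases, the same formulas hold in dimension $N+1$ with (\ref{ph1}) and (\ref{ph2}).
\end{theorem}

\subsection{Average AoI and Average Peak AoI for Exponential Transmission}

Let $S$ be exponential with rate $\mu$, and let $K_i\in\{(Id),(B)\}$ be the state found by packet $i$. By (\ref{ph1}), given the past and $(V_i,P_i)$, the event $K_i=(B)$ has probability $e^{-\mu Y_i}$ if $K_{i-1}=(Id)$, and $(1+\mu\min(\tau,Y_i))e^{-\mu Y_i}$ if $K_{i-1}=(B)$. Define
\[
q=\E[e^{-\mu Y}]=\frac{\lambda e^{-\mu T_o}}{\lambda+\mu}M_P(\mu),\qquad c=\E[\mu Ze^{-\mu Y}] .
\]
Then $p_B=\Pr[K_0=(B)]=q/(1-c)$, and
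\begin{align*}
u&:=\E[P_0;K_0=(B)]=\E[P(1+p_B\mu Z)e^{-\mu Y}],\\
v&:=\E[V_0;K_0=(B)]=\E[V(1+p_B\mu Z)e^{-\mu Y}].
\end{align*}

\subsubsection{Average AoI}
Conditioning on $(P_{-1},K_{-1})$ gives $\E[P_{-1};K_0=(B)]=q\E[P]+cu$. Given $K_0=(B)$, the residual time $R_0$ is exponential and $W_0$ is independent of $X_0$. The wait ends at $R_0$ if $R_0\le\min(\tau,Y_1)$. Otherwise it lasts at least $Y_1$, and it starts afresh if $R_0>Y_1$, which has probability $q$. So $\E[W_0\mid K_0=(B)]=h/(1-q)$, where
\begin{equation}\label{h}
h=\E\Big[\frac{1-e^{-\mu Z}}{\mu}+(Y-Z)e^{-\mu Z}\Big]=\E\int_0^Ye^{-\mu\min(\tau,y)}dy .
\end{equation}
Thus $\E[X_0W_0]=(q\E[P]+cu+v)h/(1-q)$.

\subsubsection{Average Peak AoI}
A packet that finds (B) is dropped with probability $\E[e^{-\mu Z}]$, whatever its computation time. Hence
\[
\E[\chi_0]=1-p_B\E[e^{-\mu Z}],\quad \E[\chi_0P_0]=\E[P]-u\E[e^{-\mu Z}],\quad \E[\chi_0R_0]=p_B\big(h-\E[Ye^{-\mu Z}]\big).
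\]
Substitution in (\ref{mean}) and (\ref{pmean}) gives the result.

\begin{theorem}\label{thm:exp}
For exponential transmission times of rate $\mu$ and every $\tau\in[0,\infty]$,
\begin{align*}
\E[\Delta_\tau]&=\frac1\mu+\E[P]+b+\frac{(q\E[P]+cu+v)\,h}{(1-q)\E[Y]},\\
\E[PAoI_\tau]&=\frac1\mu+\frac{\E[Y]+\E[P]-u\E[e^{-\mu Z}]+p_B(h-\E[Ye^{-\mu Z}])}{1-p_B\E[e^{-\mu Z}]} .
\end{align*}
\end{theorem}

We now specialize to the range $\tau\le T_o$ of \cite{rafiee}. Put
\[
\tilde P=\frac{\E[Pe^{-\mu P}]}{M_P(\mu)},\qquad \varepsilon=\E[P]-\tilde P,\qquad \tilde Y=\tilde P+T_o+\frac1{\lambda+\mu}.
\]
Since $e^{-\mu P}$ is strictly decreasing in $P$, we have $\varepsilon\ge0$, with equality only for constant $P$. In this range $Z=\tau$, so $p_B=q/(1-\mu\tau q)$, $u=p_B\tilde P$, $u+v=p_B\tilde Y$ and $cp_B=p_B-q$. Theorem~\ref{thm:exp} becomes
\begin{align}
\E[\Delta_\tau]&=\frac1\mu+\E[P]+b+\frac{(q\varepsilon+p_B\tilde Y)\,h}{(1-q)\E[Y]},\label{small1}\\
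\E[PAoI_\tau]&=\frac1\mu+\E[P]+\E[Y]+\frac{q\,(h+\varepsilon e^{-\mu\tau})}{1-q(\mu\tau+e^{-\mu\tau})}.\label{small2}
\end{align}

The mean wait computed in \cite{rafiee} simplifies to $h/(1-q)$. The final expressions there are then (\ref{small1}) and (\ref{small2}) with $\tilde P$ replaced by $\E[P]$. The replacement arises because $P_{i-1}$ is treated as independent of $K_{i-1}$, whereas a packet that took long to compute is more likely to find the transmitter idle. As a result, the average AoI in \cite{rafiee} is too large by $(p_B-q)\varepsilon h/((1-q)\E[Y])$, and the average peak AoI is too small by $p_B\varepsilon/(e^{\mu\tau}-p_B)$.

\section{Choice of the Packet Deadline}

\subsection{Best Deadline up to the OFF Time}

Let $S$ be exponential, $T_o>0$ and $0\le\tau\le T_o$. Maxima, sums, integrals and products preserve log-convexity. By (\ref{h}), both $h$ and $h+\varepsilon e^{-\mu\tau}$ are therefore log-convex in $\tau$. The function $p_B=q/(1-\mu\tau q)$ is strictly log-convex, and so is $q\varepsilon+p_B\tilde Y$. The denominator in (\ref{small2}) is strictly concave, and it is positive because $q<e^{-\mu\tau}$. Its reciprocal is thus strictly log-convex. It follows that the last terms of (\ref{small1}) and (\ref{small2}) are strictly log-convex, hence strictly convex.

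We have $h'=-\mu(\E[Y]-\tau)e^{-\mu\tau}$ and $p_B'=\mu p_B^2$. At $\tau=0$, both $h$ and $h+\varepsilon e^{-\mu\tau}$ have logarithmic derivative $-\mu$. That of $q\varepsilon+p_B\tilde Y$ is at most $\mu q<\mu$, and that of the denominator in (\ref{small2}) is $0$. So both averages have negative slope at $\tau=0$. This settles the choice of $\tau$ in the weighted problem posed in \cite{rafiee}.

\begin{theorem}\label{thm:convex}
Let $S$ be exponential and $T_o>0$. For weights $\omega_1,\omega_2\ge0$, not both zero, $\omega_1\E[\Delta_\tau]+\omega_2\E[PAoI_\tau]$ is strictly convex on $[0,T_o]$, and its unique minimizer there is positive. For $\omega_2=0$, the minimizer is the root in $(0,T_o)$ of
\begin{equation}\label{root}
(\E[Y]-\tau)\,e^{-\mu\tau}(q\varepsilon+p_B\tilde Y)=p_B^2\,\tilde Y h
\end{equation}
if there is one, and $T_o$ otherwise.
\end{theorem}

\subsection{Comparison of Arbitrary Deadlines}

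We return to general $S$ and $\tau\in[0,\infty]$. In (\ref{mean}) only $\kappa=\kappa_\tau$ depends on the deadline. Let $\rho=\E[X_0R_0]/\E[Y]$ be the part of $\kappa$ due to residual transmission times. We will show that $\rho$ is comparable to the transmission rate times a constant $J$ that does not depend on $\tau$, and then compare transmission rates by coupling.

Lorden's inequality \cite{lorden} states that a renewal process with increments $Y$ overshoots any fixed level by at most $\E[Y^2]/\E[Y]$ on average. By (\ref{wait}), $W_0-R_0$ lies between $0$ and the overshoot of $(A_n)$ over $R_0$. By (F2), $(A_n)$ is independent of $(X_0,R_0)$. Hence
\begin{equation}\label{lorden}
\rho\le\kappa\le\rho+2b,\qquad\text{and }\kappa=\rho\text{ if }\tau=\infty .
\end{equation}

Let transmission $n$ start at time $s_n$ and last $\sigma_n$. Let $k=k_n$ be the first packet to arrive after $s_n$, so that packet $k-1$ is the one being sent. Put $d=d_n=a_k-s_n\le Y_k$.

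For a nonnegative quantity $\xi_n$ attached to transmission $n$ in a shift-invariant way, let $\langle\xi_n\rangle$ be its long-run sum per unit time. By the ergodic theorem this equals $\E[\chi_0\xi]/\E[Y]$, where $\xi$ is evaluated at the transmission of packet $0$. It is unchanged when $n$ is replaced by $n+1$. We write $\nu=\langle1\rangle$ for the rate of transmissions, and $\eta=\Pr[R_0=0]/\E[Y]$ for the rate of those that start without waiting. The transmitter is busy a fraction $\nu\E[S]$ of the time, and the indices $k_n$ are distinct, so
\begin{equation}\label{rates}
\nu\E[S]\le1,\quad \langle d\rangle\le\langle Y_k\rangle\le1,\quad \langle Y_k^2\rangle\le2b,\quad \langle P_{k-1}\rangle\le\theta,\quad \langle P_kY_{k+1}\rangle\le\E[P].
\end{equation}

The function $\psi(x)=\E[(S-x)^+]$ is convex, non-increasing and $1$-Lipschitz, with $\psi(0)=\E[S]$. We group the terms $X_jR_j$ by the transmission in progress at $a_j$ and average over $\sigma_n$ using (F1). This gives
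\[
\rho=\langle\Psi_n\rangle,\qquad \Psi_n=\sum_{j\ge k_n}X_j\,\psi(a_j-s_n).
\]
For a packet $i$ and $x\ge0$, define
\[
\Sigma_i(x)=V_{i+1}\psi(x+a_{i+1}-a_i)+\sum_{j\ge i+2}X_j\,\psi(x+a_j-a_i),\qquad J(x)=\E[\Sigma_0(x)],\qquad J=J(0).
\]
The sum $\Sigma_i(x)$ involves only $(V_j,P_j)_{j>i}$, so $J(x)$ does not depend on $\tau$. Since $X_{k+1}=P_k+V_{k+1}$, we have $\Psi_n=X_k\psi(d)+P_k\psi(d+Y_{k+1})+\Sigma_k(d)$. By (F2), $\langle\Sigma_k(d)\rangle=\langle J(d)\rangle$, and therefore
\begin{equation}\label{rho}
\rho=\big\langle X_k\psi(d)+P_k\psi(d+Y_{k+1})+J(d)\big\rangle .
\end{equation}

The weights in $\Sigma_i$ are the lengths of the disjoint intervals $(a_i,t_{i+1}],(t_{i+1},t_{i+2}],\dots$, and the interval for index $j$ ends no later than $a_j$. For non-increasing $f\ge0$, the sum of $f(a_j-a_i)$ with these weights is thus at most $\int_0^\infty f$. Taking $f=\psi$ and then $f(y)=\psi(y)-\psi(y+x)$ gives
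\begin{equation}\label{J}
J\le\frac{\E[S^2]}2,\qquad
J-J(x)\le\int_0^x\psi(y)\,dy=x\psi(x)+\frac{\E[\min(S,x)^2]}2\le x\psi(x)+\frac{x\E[S]}2 .
\end{equation}

\subsubsection{Upper bounds on $\rho$}
In (\ref{rho}) we use $\psi\le\E[S]$, $J(d)\le J$ and $X_k+P_k=P_{k-1}+Y_k$. This gives $\rho\le\nu J+\theta\E[S]+\E[S]\langle Y_k\rangle$. By (\ref{rates}), the last term is at most $\E[S]$. It is also at most $\langle Y_k^2+\E[S]^2\rangle/2\le b+\E[S]/2$. Hence
\begin{align}
\rho&\le\nu J+2\E[S],\label{U1}\\
\rho&\le\nu J+b+(\tfrac12+\theta)\E[S].\label{U2}
\end{align}
In particular, $\rho$ and $\kappa$ are finite.

\subsubsection{Lower bounds on $\rho$ and $\kappa$}
If packet $k-1$ did not wait, then $s_n=a_{k-1}$ and $\Psi_n\ge\Sigma_{k-1}(0)$. Keeping only these transmissions and using (F2), we get
\begin{equation}\label{L1}
\eta J\le\rho .
\end{equation}

Next, $d\le V_k+P_k$ and the Lipschitz property give
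\[
d\,\psi(d)\le X_k\psi(d)+P_k\psi(d+Y_{k+1})+P_kY_{k+1}.
\]
We insert this into (\ref{J}) with $x=d$, apply $\langle\cdot\rangle$, and use (\ref{rates}) and (\ref{rho}):
\begin{equation}\label{L2}
\nu J\le\rho+\E[P]+\tfrac12\E[S].
\end{equation}

For the factor three we need a version of (\ref{L2}) without $\E[S]$. Let $k,\dots,m$ be the batch sent by transmission $n+1$, so that $a_k\le a_m\le s_{n+1}$. We split $\Sigma_k(0)$ at index $m$. The terms with $j>m$ add up to at most $\Psi_{n+1}$, because $\psi(a_j-a_k)\le\psi(a_j-s_{n+1})$. The terms with $k<j\le m$ have total weight at most $a_m-a_k$, and for them we use $\psi(y)\le\psi(d+y)+d$. Thus
\[
\Sigma_k(0)\le\Psi_{n+1}+\Sigma_k(d)+d\,(a_m-a_k).
\]
We have $a_m-a_k\le W_k$, and also $a_m-a_k\le Y_{k+1}+W_{k+1}\one\{m>k\}$. Since $d\le X_k+P_k$,
\begin{equation}\label{split}
\Sigma_k(0)\le\Psi_{n+1}+\Sigma_k(d)+X_kW_k+P_kW_{k+1}\one\{m>k\}+P_kY_{k+1}.
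\end{equation}

In (\ref{split}), write each $W_j$ as $R_j+(W_j-R_j)$. We have $R_k=(\sigma_n-d)^+$, and $R_{k+1}=(\sigma_n-d-Y_{k+1})^+$ when $m>k$. By (F1) and (\ref{rho}),
\[
\big\langle\Sigma_k(d)+X_kR_k+P_kR_{k+1}\one\{m>k\}\big\rangle\le\rho .
\]
Since $P_k\le X_{k+1}$, the two terms containing $W_j-R_j$ add up to at most $\sum_{j=k}^mX_j(W_j-R_j)$. The long-run sum of this quantity per unit time is $\kappa-\rho$. Finally, $\langle\Sigma_k(0)\rangle=\nu J$ by (F2), and $\langle\Psi_{n+1}\rangle=\rho$. Applying $\langle\cdot\rangle$ to (\ref{split}) therefore gives
\begin{equation}\label{L3}
\nu J\le\rho+\kappa+\E[P].
\end{equation}

\subsubsection{Transmission rates}
Let primes denote quantities for a second deadline $\tau'$. We claim that
\begin{equation}\label{thr}
\nu\le\nu'+\eta' .
\end{equation}
By (F1), durations may be assigned to successive transmissions instead of to packets. Start both systems empty with the same arrivals, and take one i.i.d.\ pool of durations independent of the arrivals. The arrivals and the durations assigned so far determine the next start times $s$ and $s'$ of the two systems. If $s\ge s'$, give the next duration in the pool to both systems (a joint step). If $s<s'$, give it to the $\tau$-system only (a single step). Each decision is made before the duration is seen, so each system receives an i.i.d.\ sequence independent of the arrivals.

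The first step is joint. Consider any joint step, and let $f'$ be the time at which its transmission ends in the $\tau'$-system. It ends no earlier in the $\tau$-system, so the next start there satisfies $s\ge f'$. There are two cases.
\begin{itemize}
\item[(i)] The $\tau'$-system sends a buffered packet. Then $s'=f'\le s$, and the next step is joint.
\item[(ii)] The $\tau'$-system goes idle. Then $s'$ is the first arrival after $f'$, and that packet does not wait. If $s<s'$, a single step occurs. The following start of the $\tau$-system needs a packet that arrives after $s\ge f'$, so it is not earlier than $s'$. The step after the single step is therefore joint.
\end{itemize}
Suppose that $N_0$ of the first $N$ transmissions of the $\tau'$-system start without waiting. Then at most $N_0$ single steps precede the $N$-th joint step, and so $s_{N+N_0}\ge s'_N$. Since $n/s_n\to\nu$ and $(N+N_0)/s'_N\to\nu'+\eta'$ almost surely, (\ref{thr}) follows.

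\subsubsection{Combining the bounds}
We apply (\ref{L1}) and (\ref{L3}) to $\tau'$ and use (\ref{thr}). This gives
\[
\nu J\le2\rho'+\kappa'+\E[P]\le3\kappa'+\E[P].
\]
With (\ref{lorden}) and (\ref{U1}), we obtain
\[
\kappa_\tau\le3\kappa_{\tau'}+2\E[S]+\E[P]+2b .
\]
Using (\ref{L2}) in place of (\ref{L3}) gives $\nu J\le2\kappa'+\E[P]+\E[S]/2$. For $\tau=\infty$, (\ref{lorden}) and (\ref{U2}) then yield
\[
\kappa_\infty\le2\kappa_{\tau'}+\E[S]+\E[P]+b+\theta\E[S].
\]
Adding $\E[S]+\E[P]+b$ to each inequality and recalling (\ref{mean}), we reach the main result.

\begin{theorem}\label{thm:main}
For all $\lambda>0$ and $T_o\ge0$, all laws of $P$ and $S$ with finite second moments, and all $\tau,\tau'\in[0,\infty]$,
\[
\E[\Delta_\tau]\le3\,\E[\Delta_{\tau'}]\qquad\text{and}\qquad
\E[\Delta_\infty]\le2\,\E[\Delta_{\tau'}]+\theta\,\E[S].
\]
In particular, under the power constraint (\ref{power}), $\E[\Delta_\infty]\le(2+C_{avg}/p_c)\,\E[\Delta_{\tau'}]$.
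\end{theorem}

\subsection{Tightness of the Constants}

We use two families of systems indexed by $n\to\infty$.

\subsubsection{Variable computation times}
Let $S$ be exponential with rate $1$ and $T_o=1/\lambda=n^{-2}$. Let $P=n$ with probability $1/n$, and $P=0$ otherwise. Then $\E[P]=1$, $b\sim n/2$ and
\[
1-q\le\Pr[P>0]+\E[V]=n^{-1}+2n^{-2}.
\]
For $\tau\le T_o$, (\ref{h}) gives $h\ge e^{-T_o}\E[Y]$. Theorem~\ref{thm:exp} then gives
\[
\E[\Delta_\tau]\ge b+\frac{e^{-T_o}q}{1-q}\ge\Big(\frac32-o(1)\Big)n .
\]
For $\tau=\infty$ we have $W_0=R_0$, so $\kappa_\infty\le1$ by memorylessness and $\E[\Delta_\infty]\le b+3\sim n/2$. The reason for the gap is that a long computation produces a stale packet, which blocks the fresh ones right behind it. A short deadline drops all of these before the next long computation ends.

\subsubsection{Variable transmission times}
Let $P=0$, $T_o=1$ and $\lambda=n^2$. Let $S=n$ with probability $n^{-3/2}$, and $S=1+1/n$ otherwise. Then $\E[S]\to1$, $\E[S^2]\sim\sqrt n$, $b\to1/2$, and the average power tends to $0$. As in \cite{sun}, transmitting less often helps because it reduces the exposure to rare long transmissions.

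For $\tau=0$, the packet after a transmitted one is dropped with probability at least $1-e^{-n}$. So $\nu\le1/2+o(1)$. By (\ref{lorden}), (\ref{J}) and (\ref{U1}),
\[
\E[\Delta_0]\le\frac{\nu\E[S^2]}2+O(1)\le\Big(\frac14+o(1)\Big)\sqrt n .
\]
For $\tau=\infty$, the transmitter stays busy for longer than $T_o$ after each arrival. It can thus be idle only in the ON-Idle state, so $\nu\E[S]\ge1-n^{-2}$. The age is at least the elapsed time of the current transmission, which gives
\[
\E[\Delta_\infty]\ge\frac{\nu\E[S^2]}2\ge\Big(\frac12-o(1)\Big)\sqrt n .
\]
Together with Theorem~\ref{thm:main}, the two families prove the following.

\begin{theorem}\label{thm:tight}
Over all systems of Section II, with no fixed power budget,
\[
\sup\ \frac{\inf_{\tau\le T_o}\E[\Delta_\tau]}{\inf_{\tau\le\infty}\E[\Delta_\tau]}=3,
\]
and exponential transmission times suffice to approach the supremum. Over the systems with $P=0$ that meet any given budget $C_{avg}>0$,
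\[
\sup\ \frac{\E[\Delta_\infty]}{\inf_{\tau\le\infty}\E[\Delta_\tau]}=2 .
\]
\end{theorem}

The first family has $\theta\to1$, so its power tends to $p_c$. For a fixed budget $C_{avg}<p_c$, our results place the worst ratio between two deadlines in $[2,3]$ but do not determine it. We also do not know whether the term $\theta\E[S]$ in Theorem~\ref{thm:main} can be removed.

\section{Numerical Results}

We evaluate the closed forms in three settings with exponential transmission times. First take $P=0$, $T_o=0$ and $\lambda=\mu=1$. For average AoI and average peak AoI, Theorem~\ref{thm:exp} gives $5/2$ and $3$ at $\tau=0$, and $29/12$ and $11/4$ at $\tau=\infty$. These agree with the M/M/1/1 and M/M/1/2* values in \cite{costa}.

Next we use parameters from \cite{rafiee}: Gamma computation times of shape $0.1$, $1/\mu=10e^{-\E[P]}$, $\lambda=1$, $p_c=10$ and $C_{avg}=1$. The choice $\E[P]=0.5$ and $T_o=4.5$ meets (\ref{power}) with equality, and gives $q\approx0.385$ and $\varepsilon\approx0.226$. The root of (\ref{root}) is $\tau\approx2.9$. It lowers the average AoI from $13.52$ at $\tau=0$ to $13.00$.

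Finally, take Gamma computation times of shape $0.005$ and mean $0.1$, with $\mu=1$, $\lambda=100$ and $T_o=0.01$, so that $\theta=5/6$. Here $b\approx8.394$ and $q\approx0.9654$. Every deadline $\tau\le T_o$ gives an average AoI above $12.8$, whereas $\E[\Delta_\infty]\le2/\mu+\E[P]+b<10.5$. The dependence between $P_i$ and $K_i$ also matters in this setting. At $\tau=0$ the average peak AoI is $7.23$, while the expression in \cite{rafiee} gives $4.57$.

\end{document}
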